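# Lower Bounds on Lyapunov Functions for Conewise Linear Systems with Finitely Many Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how complex the Lyapunov functions of a discrete-time conewise linear system (CLS) must be when the number of switches of its solutions is uniformly bounded. If the modes are also Schur, stability is immediate, and one may expect a Lyapunov function with few pieces. We show that this expectation is wrong. For arbitrarily large integers $M$, we give an explicit continuous CLS in $\mathbb R^3$ with two invertible Schur modes, rational coefficients of $O(\log M)$ bits, and at most 600 switches. Any bounded invariant neighborhood of its origin described by $k$ polynomials of degree at most $d$ satisfies $kd^3\ge M/4$. The system is a linear plant under a clipped LQR feedback. We then allow more cones and non-Schur modes in $\mathbb R^4$, with a fixed overshoot, decay rate $\varepsilon$ and at most $p$ switches. The worst-case number of quadratic inequalities needed is a power of $1/\varepsilon$, and we show that the exponent grows linearly with $p$.

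**Index Terms.** Conewise linear systems, converse Lyapunov theorems, invariant sets, complexity lower bounds, positive inputs.

## I. Introduction

A conewise linear system (CLS) applies one of finitely many matrices to its state, according to the polyhedral cone in which the state lies. Stability is NP-hard to decide for piecewise linear systems with two pieces [2], and it is undecidable for continuous piecewise affine systems [3]. In practice, one searches for a Lyapunov function of a prescribed form, such as a piecewise quadratic one [4]. The converse theorem of [5] guarantees that a conewise linear Lyapunov function exists for every exponentially stable CLS, but its partition may be much finer than that of the system.

Daafouz, Lohéac, Morărescu and Postoyan [1] proposed to count switches instead. If all solutions switch finitely many times and all modes are Schur, then the origin is globally exponentially stable (GES). They give tests for a uniform bound on the number of switches. Their motivation is an insulin infusion loop with two cones, on which every Lyapunov-based technique they tried failed.

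These failures do not show that Lyapunov functions are the wrong tool. A system with at most $p$ switches runs at most $p+1$ linear phases in succession. It is therefore natural to hope that [1, Theorem 1] can be strengthened to provide a Lyapunov function whose size depends only on $p$, the dimension and the number of cones.

The known lower bounds do not exclude this. For linear systems under arbitrary switching, Mason, Boscain and Chitour [6] showed that the degree of polynomial Lyapunov functions cannot be bounded. Ahmadi and Jungers [7] treated polynomial, polytopic and max- or min-of-quadratics functions in discrete time. Mason, Chitour and Sigalotti [8] treated continuous piecewise polynomial functions. All these results rely on solutions that keep switching. We are not aware of a comparable result under a bound on the number of switches.

We prove that the strengthening fails with three states and two Schur modes. The lower bound is exponential in the bit length of the system. It applies to all semialgebraic Lyapunov functions, without any convexity, continuity or homogeneity requirement. For the same systems, we determine up to a logarithmic factor how far the partition of the piecewise quadratic candidate in [1] must be refined. Our modes have positive determinants, and among such two-cone systems the dimension three is minimal. A second construction, in dimension four and with non-Schur modes, shows that the exponent in the general polynomial upper bound must grow linearly with $p$.

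Two ideas come from earlier work. A slow rotation whose effect depends on the arithmetic of its angle appears in Kozyakin's example [9], which is used in [7]. The principle that a simple invariant set must contain a continuous interpolation of a linear orbit is central to [10]. The difficulty here is to make the interpolated dynamics unstable while every true solution stops switching and both modes remain Schur.

Section II formulates the problem and Section III gives upper bounds. The two lower bounds are proved in Sections IV and V. Section VI lists what remains open. Two computations are deferred to the appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $e_i$ for the canonical basis vectors, and $[s]_+=\max\{0,s\}$. The set $\mathbb N$ contains $0$. A matrix is Schur if its spectral radius is less than one.

## II. Motivation and problem formulation

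### A. CLS and LQR with positive inputs

We consider
$$x_{t+1}=f(x_t),\qquad f(x)=A_ix\ \text{ for }x\in\mathcal C_i,\quad i\in\{1,\dots,m\}.\tag{1}$$
The $\mathcal C_i$ are closed convex polyhedral cones that cover $\mathbb R^n$ and have non-empty, pairwise disjoint interiors. Each has at most $m-1$ facets. As in [1], $f$ is continuous and every $A_i$ is invertible.

Let $\phi(t,x)$ denote the solution from $x$. Following [1, Definition 1], its *number of switches* is the least number of changes in a sequence $(i_t)$ such that $\phi(t,x)\in\mathcal C_{i_t}$ for all $t$. The origin is GES with *overshoot* $c$ and *rate* $\varepsilon$ if $|\phi(t,x)|\le ce^{-\varepsilon t}|x|$ for all $t$ and $x$.

When $m=2$, system (1) takes the form
$$x_{t+1}=Ax_t+B[Kx_t]_+,\tag{2}$$
with $A_1=A+BK$ on $\mathcal C_1=\{Kx\ge0\}$ and $A_2=A$ on $\mathcal C_2=\{Kx\le0\}$. In [1], $K$ is an unconstrained LQR gain, and the input is clipped because it must be non-negative.

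By the usual inverse optimality argument, every system (2) with $A_1$ Schur arises in this way. Take $P>0$ with $P-A_1^\top PA_1>0$. For large $\mu$, the stage cost
$$x^\top Px-(Ax+Bu)^\top P(Ax+Bu)+\mu(u-Kx)^2$$
is positive definite. Its Riccati solution is $P$ and its optimal gain is $K$. This cost may contain a state-input cross term, which [1] allows.

### B. Lyapunov-based certificates

A *Lyapunov function* is a function $V$ that lies between two class $\mathcal K_\infty$ functions of $|x|$ and satisfies $V\circ f\le V$. It is *strict* if $V\circ f\le\lambda V$ for some $\lambda<1$. Our lower bounds concern a weaker object.

**Definition 1.** A *certificate* for (1) is a bounded set $\Omega$ that contains a neighborhood of the origin and satisfies $f(\Omega)\subset\Omega$. It has *size* $(k,d)$, with $d\ge1$, if membership in $\Omega$ is determined by the signs of $k$ real polynomials of degree at most $d$.

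Every Lyapunov function yields the certificate $\{V\le1\}$. A polynomial of degree $d$ gives size $(1,d)$. A min-max combination of $k$ quadratic forms gives size $(k,2)$.

In $\mathbb R^3$, a function that is a polynomial of degree at most $d$ on each of $k$ convex cones partitioning the space gives size $(4k,d)$. Indeed, by planarity, at most $3k$ pairs of cones meet in a two-dimensional set. For discontinuous piecewise functions, ties on common boundaries are broken by a fixed priority among the cones.

One family of partitions is of particular interest.

**Definition 2.** The *itinerary cones* of length $h$ are the sets
$$\{x:\phi(t,x)\in\mathcal C_{i_t}\text{ for }0\le t<h\},$$
indexed by the words $(i_0,\dots,i_{h-1})$. A Lyapunov function has *depth* $h$ if it is a quadratic form on each of these cones.

The LMI test in [1, Proposition 5] searches for a function of depth one.

### C. Problem statement

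Suppose that the origin of (1) is GES and that every solution has at most $p$ switches. We ask two questions.

1. When the modes are Schur, is there a certificate whose size is bounded in terms of $n$, $m$ and $p$?
2. For a fixed overshoot, how does the required size depend on $p$ and on the rate $\varepsilon$?

## III. Upper bounds

### A. General case

The next result combines the classical finite-sum construction, see e.g. [5], with a count of itineraries.

**Proposition 1.** Suppose that the origin is GES with overshoot $c$ and rate $\varepsilon$, and that every solution has at most $p$ switches. Let $h=\lceil\varepsilon^{-1}\ln(2c)\rceil$. Then (1) has a continuous strict Lyapunov function of depth $h$ and a certificate of size $(m(mh)^{p+1},2)$.

*Proof.* Let $V(x)=\sum_{t<h}|\phi(t,x)|^2$. Then $|x|^2\le V(x)\le hc^2|x|^2$ and
$$V(f(x))-V(x)=|\phi(h,x)|^2-|x|^2\le-\tfrac34|x|^2.$$
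The function $V$ is quadratic on each itinerary cone. The cones whose words have at most $p$ changes cover $\mathbb R^n$, and their number is at most
$$m\sum_{i\le p}\binom{h-1}{i}(m-1)^i\le m(mh)^p.$$
Each contributes at most $h(m-1)$ linear inequalities and one quadratic inequality to the description of $\{V\le1\}$. ∎

### B. When $n=m=2$

In the plane, the expected improvement holds for modes with positive determinants.

**Proposition 2.** Consider (2) with $n=2$. Suppose that $A_1$ and $A_2$ are Schur with positive determinants, and that every solution has finitely many switches. Then there is a strict, possibly discontinuous, Lyapunov function that is quadratic on each of at most three convex cones.

*Proof.* Let $V_i$ be a strict quadratic Lyapunov function for $A_i$.

Suppose first that $KA_2$ is a multiple of $K$. Then $KA_i=\lambda_iK$ for $i=1,2$. The matrices agree on the invariant line $\ker K$, so $\lambda_1$ and $\lambda_2$ have the same sign. They are positive, since otherwise some solution switches at every step. Hence $\{Kx>0\}$ and $\mathcal C_2$ are invariant, and we use $V_1$ and $V_2$ on them.

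Otherwise both pairs $(K,A_i)$ are observable. Some non-zero solution stays in one cone, say $\mathcal C_2$. Thus a non-zero sequence $KA_2^tx$ is non-positive. This excludes non-real eigenvalues and a pair of negative eigenvalues. Hence $A_2$ has eigenvalues $\lambda_1,\lambda_2>0$, and the cone
$$\mathcal F=\{x:Kx\le0,\ K(A_2-\lambda_1I)x\le0\}$$
is forward invariant.

Let $Kx>0\ge Kx'$, where $x'=A_1x$. Then $KA_2^{-1}x'=(\det A_1/\det A_2)Kx>0$. By the Cayley–Hamilton theorem,
$$K(A_2-\lambda_1I)x'=\lambda_2Kx'-\lambda_1\lambda_2KA_2^{-1}x'<0,$$
so $x'\in\mathcal F$. Solutions can therefore visit $\mathcal C_2\setminus\mathcal F$, $\{Kx>0\}$ and $\mathcal F$ only in this order. On these sets we take $\mu^2V_2$, $\mu V_1$ and $V_2$ respectively, with $\mu$ large. ∎

## IV. A lower bound with two Schur modes

### A. The system and the result

Let $M$ be a positive integer. Set $\delta=1/M$, $\kappa=1/400$, $\rho=1-\delta/100$, and
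$$G_\delta=\begin{bmatrix}1&0&0\\1&1-\kappa\delta^3&-\delta^2\\1&1-\kappa\delta^3&1-\delta^2\end{bmatrix},\qquad b=\begin{bmatrix}1.2\\1.4\\0.5\end{bmatrix},\qquad K=\begin{bmatrix}0&0&-1\end{bmatrix}.$$
We write $x=(a,v,q)$ and consider
$$x_{t+1}=\rho f_\delta(x_t),\qquad f_\delta(x)=G_\delta J(x),\qquad J(x)=x+b[-q]_+.\tag{3}$$
This is (2) with $A=\rho G_\delta$ and $B=\rho G_\delta b$.

We call $M$ *admissible* if $\operatorname{dist}(2\pi M,\mathbb Z)\ge0.45$. By equidistribution, the admissible integers have density $1/10$.

**Theorem 1.** There is a constant $C$ such that, for every sufficiently large admissible $M$, system (3) has the following properties.

1. Both modes are Schur with positive determinants, and every solution has at most $600$ switches. In particular, the origin is GES.
2. Every certificate of size $(k,d)$ satisfies $kd^3\ge M/4$. Some certificate has $k\le M^C$ and $d=2$.
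3. The least depth of a Lyapunov function lies between $6M$ and $CM\ln M$.

The data of (3) have $O(\log M)$ bits, while $kd^3$ is, up to a constant factor, the number of coefficients of the certificate in dense form. Item 2 is thus an exponential lower bound. It also shows that a conewise quadratic Lyapunov function needs at least $M/128$ convex cones.

The mechanism is as follows. In $\mathcal C_2$, the variables $(q,v)$ form a slow oscillator driven by the constant force $a$. The position $q$ can become negative only near its minimum, which recurs about every $2\pi M$ steps. Damping makes each minimum slightly shallower than the previous one.

A passage through $\mathcal C_1$ increases $a$. It can also deepen the minimum, but only when the sampling instants have a favorable phase. For admissible $M$, this cannot happen in two consecutive periods, so the switching stops. A small certificate cannot tell the phases apart.

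### B. Free motion and passages

Below, $O(\cdot)$ refers to $M\to\infty$. The factor $\rho$ does not affect the cones visited by a solution, so we first study $f_\delta$. For a state with $a>0$, let $\langle x\rangle=x/a$. For a state with $a=1$, let
$$E(x)=v^2+v-2q.$$
Both $E$ and $v$ modulo $1$ are preserved by $G_0$.

The lower $2\times2$ block of $G_\delta$ has determinant $1-\kappa\delta^3$ and trace $2-\delta^2-\kappa\delta^3$. Hence $G_\delta$ has eigenvalues $1$ and $e^{-\gamma\pm i\theta}$, where $e^{-2\gamma}=1-\kappa\delta^3$ and $|1-e^{-\gamma+i\theta}|=\delta$. It follows that
$$\gamma=\tfrac12\kappa\delta^3+O(\delta^6),\qquad\theta=\delta+O(\delta^3),\qquad\Theta:=2\pi/\theta=2\pi M+O(\delta).$$
Real powers of $G_\delta$ and $A_2$ are defined with the principal logarithm. We set
$$\eta=2\pi\kappa=\pi/200\in(0.0157,0.0158).$$

The next two lemmas are proved in the appendix.

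**Lemma 1.** Let $x=(1,v,q)$ range over a fixed bounded set, and let $M$ be large.

1. Uniformly for bounded $\nu\in\mathbb N$ and bounded $\tau\in\mathbb R$,
$$G_\delta^{\nu\Theta+\tau}x=\Big(1,\ v+\tau,\ q+v\tau+\tfrac{\tau(\tau+1)}2+\tfrac{\nu\eta}2\Big)+O(\delta).$$
In particular, $E(G_\delta^{\nu\Theta+\tau}x)=E(x)-\nu\eta+O(\delta)$.
2. If $t\ge0$ is real and $q(G_\delta^tx)\le0$, then $t=\nu\Theta+\tau$, where $\nu\in\mathbb N$ and $\tau$ are bounded independently of $M$ and $x$.
3. We have $\sup_{t\ge0}\|G_\delta^t\|=O(M^2)$.

Since $(q-v)(G_\delta x)=q(x)$, a solution that passes from $q\ge0$ to $q<0$ arrives in the set
$$\mathcal E=\{x\ne0:\ q\le0\le q-v\}.$$

**Lemma 2.** For $x\in\mathcal E$, all entries of $f_0^2(x)$ are positive. If moreover $a=1$ and $y=\langle f_0^2(x)\rangle$, then the following hold.

1. We have $E(x)\ge-0.25$, $E(y)\le1.35$ and $E(y)-E(x)\le0.02$.
2. If $E(y)>E(x)$, then both $v(x)$ and $v(y)$ are within $0.21$ of $\mathbb Z$.

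### C. Counting the switches

**Proposition 3.** For large admissible $M$, every solution to (3) has at most $600$ switches.

*Proof.* Consider an orbit of $f_\delta$, and assign mode 1 exactly when $q<0$. Call $t$ an *entry* if $q_{t-1}\ge0>q_t$, and list the entries as $t_1<t_2<\cdots$. The number of switches is at most one plus twice the number of entries.

The unit vectors of $\mathcal E$ form a compact set, on which $f_\delta^2\to f_0^2$ uniformly. By Lemma 2, for large $M$ the states $y^i=\langle x_{t_i+2}\rangle$ are well defined. They lie in a compact subset of $\{a=1,\ v>0,\ q>0\}$ that depends neither on $M$ nor on the orbit.

From time $t_i+2$ until the next entry, the orbit follows $G_\delta$. By Lemma 1,
$$t_{i+1}-t_i-2=\nu_i\Theta+\tau_i,$$
with $\nu_i$ and $\tau_i$ bounded. We have $\nu_i\ge1$, because for $\nu=0$ and $\tau\ge0$ the formula of Lemma 1 gives $q>0$.

For $i\ge2$, the states $x^i=\langle x_{t_i}\rangle\in\mathcal E$ are therefore well defined and uniformly bounded. Put $E_i=E(x^i)$ and $g_i=E(\langle f_0^2(x^i)\rangle)-E_i$. As $y^i=\langle f_0^2(x^i)\rangle+O(\delta)$, we obtain
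$$E_{i+1}=E_i+g_i-\nu_i\eta+O(\delta),\tag{4}$$
$$v(x^{i+1})\equiv v(y^i)-2\pi M\nu_i+O(\delta)\pmod 1.\tag{5}$$

Note that $2\eta-0.02>0.0114$. If $g_i\le0$ or $\nu_i\ge2$, then (4) gives $E_{i+1}\le E_i-0.011$.

In the remaining case, $g_i>0$ and $\nu_i=1$. By Lemma 2, equation (5) and admissibility,
$$\operatorname{dist}(v(x^{i+1}),\mathbb Z)\ge0.45-0.21-O(\delta)>0.21.$$
Hence $g_{i+1}\le0$. If entry $i+2$ exists, then (4) gives $E_{i+2}\le E_i-0.011$.

Thus $E_i$ falls by at least $0.011$ within one or two entries. Since $E_3\le1.35$ and $E_i\ge-0.25$, this cannot happen $146$ times from $i=3$ onward. There are at most $294$ entries, and hence at most $589$ switches. ∎

### D. A return at a non-integer time

The next result shows that the system would be unstable if a solution could be delayed by a fraction of a step.

**Proposition 4.** For large $M$, there are $w\ne0$, a real $T\in[2\pi M-5,\,2\pi M]$ and $\lambda>1$ such that
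$$q(A_2^tw)>0\ \text{ for all real }t\in[0,T],\qquad\phi(3,A_2^Tw)=\lambda w.$$

*Proof.* For $u\in[0.1,0.2]$, let $x(u)=(1,-u,-u)$ and $y(u)=\langle J(x(u))\rangle$. We have $J(x(u))=(1+1.2u,\ 0.4u,\ -0.5u)$, so
$$E(y(u))-E(x(u))=\frac{u\,(0.4-1.56u-3.84u^2-1.44u^3)}{(1+1.2u)^2}.\tag{6}$$
This exceeds $0.0162>\eta$ at $u=0.1$, and it is negative at $u=0.2$.

On $[0.1,0.2]\times[-1,1]$, define
$$F_1(u,\tau)=E(G_\delta^{\Theta+\tau}y(u))-E(x(u)),\qquad F_2(u,\tau)=v(G_\delta^{\Theta+\tau}y(u))+u.$$
By Lemma 1, $F_1$ equals (6) minus $\eta$, up to $O(\delta)$. It has opposite signs on the sides $u=0.1$ and $u=0.2$. Likewise
$$F_2=\tau+u+\frac{0.4u}{1+1.2u}+O(\delta)$$
has opposite signs on the sides $\tau=\pm1$.

The Poincaré–Miranda theorem gives a common zero $(u,\tau)$. A state with $a=1$ is determined by $v$ and $E$. With $t^*=\Theta+\tau$, we thus have
$$G_\delta^{t^*}y(u)=x(u).$$

We claim that $q(G_\delta^ty(u))>0$ on $[1,t^*-2]$. If this fails at $t$, item 2 of Lemma 1 shows that either $t$ or $s=t^*-t$ is bounded. In the first case, item 1 gives $q\ge0.9-O(\delta)$. In the second case $s\ge2$, and item 1 applied to $G_\delta^{-s}x(u)$ gives
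$$q=u(s-1)+\tfrac{s(s-1)}2+O(\delta)\ge1-O(\delta).$$
Both cases are impossible, which proves the claim. In addition, $q(G_\delta^{t^*-1}y(u))=(q-v)(x(u))=0$.

Set $w=G_\delta y(u)$ and $T=t^*-3$. From $A_2^Tw$, two steps in $\mathcal C_2$ lead to $\rho^{t^*-1}x(u)$. One more step leads to $\lambda w$, where
$$\lambda=(1+1.2u)\rho^{t^*}\ge1.12\,e^{-\pi/50}-O(\delta)>1.$$
∎

### E. Proof of Theorem 1

We use the following result of Tijdeman [11].

**Lemma 3.** Let $F(z)=\sum_{i=1}^Nc_ie^{\omega_iz}$ be not identically zero, with $c_i,\omega_i\in\mathbb C$ and $|\omega_i|\le\Delta$. Then $F$ has at most $3(N-1)+4R\Delta$ zeros in any disc of radius $R$.

*Item 1 and the upper bounds.* The matrix $A_2$ has spectral radius $\rho<1$ and positive determinant. As $M\to\infty$, the matrix $A_1/\rho$ tends to
$$G_0(I+bK)=\begin{bmatrix}1&0&-1.2\\1&1&-2.6\\1&1&-2.1\end{bmatrix},$$
whose characteristic polynomial is $z^3+0.1z^2+0.6z-0.5$. This polynomial is increasing on $\mathbb R$ and has a root $z_0\in(0.5,0.6)$. Its two other roots are conjugate, with squared modulus $0.5/z_0<1$. Hence $A_1$ is Schur with positive determinant for large $M$, and the powers of $A_1/\rho$ are bounded uniformly in $M$.

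By Lemma 1, $\|A_i^t\|\le C_0M^2\rho^t$ for $i=1,2$ and some constant $C_0$. By Proposition 3, the origin is GES with overshoot $(C_0M^2)^{601}$ and rate $1/(100M)$. Proposition 1 gives the upper bounds in items 2 and 3.

*Lower bound in item 2.* Let $\Omega$ be a certificate, and let $w,T,\lambda$ be given by Proposition 4. The number $\mu^*=\sup\{\mu>0:\mu w\in\Omega\}$ is positive and finite. Choose $\mu>\mu^*/\lambda$ with $\mu w\in\Omega$. Then $\lambda\mu w\notin\Omega$.

Consider the curve $\omega(t)=\mu A_2^tw$. For every integer $i\in[0,T]$, invariance gives
$$\omega(i)\in\Omega,\qquad\omega(T-i)\notin\Omega.\tag{7}$$
Indeed, the first point lies on the solution from $\mu w$, and the solution from the second point reaches $\lambda\mu w$.

In particular, $T$ is not an integer. By (7), each of the disjoint intervals
$$I_i=[i,\ i+T-\lfloor T\rfloor],\qquad 0\le i\le\lfloor T\rfloor,$$
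has exactly one endpoint that $\omega$ maps into $\Omega$. Each $I_i$ therefore contains a zero of $P\circ\omega$, for some defining polynomial $P$ of $\Omega$ with $P\circ\omega\not\equiv0$.

The entries of $\omega$ are combinations of three exponentials, whose exponents have modulus at most $1.01\delta$. So Lemma 3 applies to $P\circ\omega$ with $N\le\binom{d+3}3$, $\Delta=1.01d\delta$ and $R=\pi M$. It allows at most $9d^3+13d\le22d^3$ zeros in $[0,T]$. Hence
$$22kd^3\ge T\ge2\pi M-5,$$
which gives $kd^3\ge M/4$ for large $M$.

*Lower bound in item 3.* Suppose that $V$ has depth $h\le6M$, and take $\Omega=\{V\le1\}$. For $t\in[0,T-h]$, the point $\omega(t)$ belongs only to the itinerary cone of the word $(2,\dots,2)$. On this part of the curve, membership in $\Omega$ is decided by one polynomial of degree two. So $[0,T-h]$ contains at most $22\cdot8$ of the intervals $I_i$. This contradicts $T-h\ge(2\pi-6)M-5$ for large $M$. ∎

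**Remark 1.** Theorem 1 extends to every dimension $n\ge3$. Append decoupled states that are halved at each step, and intersect any certificate with the original three-dimensional subspace. For $n\ge600$, the resulting systems have at most $n$ switches, which is the conclusion of [1, Theorem 4]. We do not claim that they pass the particular test used in that theorem.

## V. Dependence on the number of switches

For a fixed overshoot, Proposition 1 gives a size of order $\varepsilon^{-(p+1)}$. We now show that no exponent sublinear in $p$ is possible. The modes in this section are not all Schur.

**Theorem 2.** There is an absolute constant $p_0$ with the following property. For all integers $j\ge1$ and $N\ge2$, there is a CLS (1) in $\mathbb R^4$, with rational data and $O(j^3)$ cones, such that:

1. every solution has at most $6j+p_0$ switches;
2. the origin is GES with overshoot $72$ and rate $\varepsilon=1/(8jN)$;
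3. every certificate of size $(k,d)$ satisfies $kd\ge\frac13N^{j/2}=\frac13(8j\varepsilon)^{-j/2}$.

The system uses repeated subtraction to test whether one coordinate lies on a grid of mesh $N^{-j}$. If it does, the state is doubled and reflected to a point off the grid.

*Proof.* **Construction.** Set $\Lambda=N^{-j}$, $\zeta=\Lambda/40$ and $y_0=1+\Lambda/4$. Let $\Lambda_i=\Lambda N^i$ for $0\le i<j$, and $\Lambda_{-1}=0$. For $X=(s,x,y,z)$, define
$$\sigma(X)=\sum_{i=0}^{j-1}(\Lambda_i-\Lambda_{i-1})\Big[\min\Big\{s,\ s+\frac{y-\Lambda_is}{\zeta}\Big\}\Big]_+,$$
$$r(X)=\max\{|x|,\ |y|/\zeta,\ |z|/\zeta\},\qquad RX=2\,(s,\ -x,\ y+y_0s-x,\ z).$$
Let $Z_i=\{r\le is\}$ for $i=1,\dots,4$. Let $\operatorname{clip}(Y,c)$ be the componentwise projection of $Y$ onto $[-c,c]$. We take $f=(1-\varepsilon)g$, where
$$g(X)=X-\sigma(X)e_3+\operatorname{clip}\big(RX-X,\ \alpha[3s-r]_+\big)+\beta\,[\min\{r-s,\,4s-r\}]_+\,e_4.$$
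The parameters $\alpha\in[7,8]$ and $\beta\in[1,2]$ are chosen below.

The function $\sigma$ vanishes on $Z_4$. The clip term vanishes outside $Z_3$. The last term vanishes on $Z_1$ and outside $Z_4$.

The map $g$ is continuous. It is linear on each cell of a central hyperplane arrangement consisting of the $2j$ hyperplanes $y=\Lambda_is$ and $y=(\Lambda_i-\zeta)s$, and an absolutely bounded number of others. We take the $O(j^3)$ closed cells as cones.

Outside $Z_4$, the linear pieces of $g$ have determinant $1$ or $1-(\Lambda_i-\Lambda_{i-1})/\zeta\le-39$. Inside $Z_4$, they have the form
$$I+D(R-I)+\alpha U+\beta W.$$
Here $D$ is a diagonal 0–1 matrix, and $U,W$ belong to a finite set independent of $(\alpha,\beta)$. Since $R$ is triangular with non-zero diagonal, each such determinant is a polynomial in $(\alpha,\beta)$ that is non-zero at $(0,0)$. We can therefore choose rational $\alpha$ and $\beta$ that make all pieces invertible.

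**At most two visits to $Z_3$.** The map $g$ is the identity on $\{s\le0\}$, so consider an orbit of $g$ with $s>0$. Call a time at which $X\in Z_3$ a *visit*. Only visits change $s$ and $x$, and a visit multiplies $s$ by a factor in $[1,2]$.

After a visit in $Z_3\setminus Z_2$, the new values satisfy $z'\ge(1-6\zeta)s>4\zeta s'$. The orbit then stays outside $Z_4$ forever, since $s$ and $z$ are constant there.

On $Z_2$, we have $|RX-X|_\infty\le7s\le\alpha(3s-r)$. So the first three entries of $g(X)$ are those of $RX$, and $g=R$ on $Z_1$.

Suppose that there are three visits. The first two are then in $Z_2$. Let $\xi$ be the value of $x/s$ at the first one. Just after the first visit, $y/s$ is within $2\zeta$ of $y_0-\xi$. Just after the second, it is within $2\zeta$ of $y_0+\xi$.

If $\operatorname{dist}(y/s,\Lambda\mathbb Z)>3\zeta$ at some time, then $X\notin Z_3$ and $\sigma/s\in\Lambda\mathbb Z$. This distance is then preserved, and no later visit occurs. Hence both $y_0-\xi$ and $y_0+\xi$ are within $5\zeta$ of $\Lambda\mathbb Z$. This gives $\operatorname{dist}(2y_0,\Lambda\mathbb Z)\le\Lambda/4$, which contradicts $2y_0=2+\Lambda/2$.

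**Item 1.** Apart from at most two visit steps, an orbit consists of at most three stretches. In each stretch, only $y$ changes at first, and it decreases. Once $z$ starts to change, $\sigma$ vanishes, so $y$ stays constant and $z$ increases.

A stretch thus moves monotonically along a segment in direction $e_3$ and then along one in direction $e_4$. The first segment crosses at most $2j+O(1)$ hyperplanes, and the second crosses $O(1)$. The total number of switches is at most $6j+O(1)$.

**Item 2.** A step from outside $Z_4$ does not increase $|X|_\infty$. Indeed, if it changes $y$, then $y>0$ and the new value lies in $[-\zeta s,y]$.

A step from $Z_4$ gives $|g(X)|_\infty\le9s$. To see this, note that the last term of $g$ is at most $3s$. Without that term, $g(X)$ equals $X$ on $Z_4\setminus Z_3$, and lies componentwise between $X$ and $RX$ on $Z_3$.

Since $s$ grows by a factor of at most $4$ in total, $|g^t(X)|_\infty\le36|X|_\infty$. Therefore $|\phi(t,X)|\le72e^{-\varepsilon t}|X|$.

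**Item 3.** Let
$$w(\xi)=(1,\xi,y_0+\xi,0),\qquad\Xi=(-1,1)\cap(\Lambda\mathbb Z-\Lambda/4).$$
For $\xi\in\Xi$, the third entry of $w(\xi)$ is a multiple of $\Lambda$ in $(0,2]$. At each step, $g$ subtracts from it the largest $\Lambda_i$ not exceeding it. Within $(j+1)N$ steps the orbit reaches $(1,\xi,0,0)\in Z_1$, and the next state is $2w(-\xi)$.

This takes at most $3jN$ steps, and $2(1-\varepsilon)^{3jN}\ge5/4$. So the solution of $f$ from $w(\xi)$ reaches $\lambda w(-\xi)$ with $\lambda\ge5/4$.

Given a certificate $\Omega$, let
$$\varrho(\xi)=\sup\{\mu>0:\mu w(\xi)\in\Omega\}\in(0,\infty).$$
By invariance, $\varrho(-\xi)-\varrho(\xi)$ is positive on $\Xi$, and therefore negative on $-\Xi$. These two sets interlace and have $2N^j$ points each. So the sign of $\varrho(-\xi)-\varrho(\xi)$ is non-constant on each of $2N^j$ disjoint closed intervals.

Let $P_1,\dots,P_k$ define $\Omega$. Multiply $\mu$ by all the non-zero polynomials among the $P_i(\mu w(\pm\xi))$, and let $F(\mu,\xi)$ be the square-free part of this product. Its degree in each variable is at most $L=2kd+1$. The resultant of $F$ and $\partial_\mu F$ with respect to $\mu$ is a non-zero polynomial in $\xi$ of degree at most $2L^2$.

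On an interval where this resultant does not vanish, $F(\cdot,\xi)$ has constant degree and simple roots. Its real roots are then continuous functions of $\xi$ that never meet. Every $P_i(\mu w(\pm\xi))$ has constant sign on the graph of each root and on each band delimited by these graphs. Hence $\varrho(\xi)$ and $\varrho(-\xi)$ each coincide with one fixed root function, and their difference has constant sign.

The resultant thus has at least $2N^j$ zeros. This gives $(2kd+1)^2\ge N^j$, and item 3 follows. ∎

**Corollary 1.** Let $e(p)$ be the infimum of the exponents $e$ with the following property. For every $m$ there is a constant $C$ such that every CLS in $\mathbb R^4$ with at most $m$ cones, at most $p$ switches, overshoot $72$ and rate $\varepsilon\le1$ has a certificate with $k\le C\varepsilon^{-e}$ and $d=2$. Then
$$\frac p{12}-O(1)\le e(p)\le p+1.$$

*Proof.* The upper bound is Proposition 1. For the lower bound, take $j=\lfloor(p-p_0)/6\rfloor$ in Theorem 2 and let $N\to\infty$. ∎

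## VI. Conclusion

A bound on the number of switches makes the stability of a CLS with Schur modes immediate, but it does not provide a small Lyapunov function. Already for a third-order plant under clipped LQR feedback, semialgebraic certificates can require a size exponential in the description of the system. The stability criterion of [1] therefore cannot be recovered from any semialgebraic Lyapunov template of fixed size. For general CLS with a fixed overshoot, counting itineraries gives the right exponent up to a constant factor.

Several questions remain open. The constant $600$ has not been optimized, and we do not know the least number of switches for which Theorem 1 holds. The exact growth of $e(p)$ is unknown, as is whether two Schur modes can force an exponent linear in $p$. Finally, our results do not determine the smallest Lyapunov function of the particular insulin infusion loop in [1].

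## Appendix

### A. Proof of Lemma 1

Let $q(t)=q(G_\delta^tx)$. The identity $(q-v)\circ G_\delta=q$ gives
$$G_\delta^tx=(1,\ q(t)-q(t-1),\ q(t))$$
for all real $t$. The vector $(1,0,M^2)$ is fixed by $G_\delta$, so
$$q(t)=M^2-e^{-\gamma t}\big(c_1\cos\theta t+c_2\sin\theta t\big).\tag{8}$$
The conditions $q(0)=q$ and $q(-1)=q-v$ yield $c_1=M^2-q$ and
$$c_2=\frac{c_1(\cos\theta-e^{-\gamma})-ve^{-\gamma}}{\sin\theta}=-M\big(v+\tfrac12+O(\delta)\big).$$

For $t=\nu\Theta+\tau$ with $\nu$ and $\tau$ bounded, we have
$$e^{-\gamma t}=1-\pi\kappa\nu\delta^2+O(\delta^3),\quad\cos\theta t=1-\tfrac12\delta^2\tau^2+O(\delta^4),\quad\sin\theta t=\delta\tau+O(\delta^3).$$
Substituting in (8) gives
$$q(t)=q+(v+\tfrac12)\tau+\tfrac12\tau^2+\pi\kappa\nu+O(\delta).$$
This proves item 1.

The bracket in (8) equals $H\cos\theta(t-t_0)$, with $H=M^2+O(1)$ and $t_0=O(1)$. If $t\ge0$ and $q(t)\le0$, then
$$e^{-\gamma t}\cos\theta(t-t_0)\ge1-O(\delta^2).$$
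Both factors are at most one, so both are at least $1-O(\delta^2)$. The first bound gives $t=O(M)$, and the second gives $\operatorname{dist}(t,\Theta\mathbb Z)=O(1)$. This proves item 2.

Item 3 follows by applying (8) to three linearly independent states with $a=1$. ∎

### B. Proof of Lemma 2

Write $x=(a,-u-z,-u)$ with $u,z\ge0$, and put $q_1=a+1.1u-z$. Then
$$J(x)=(a+1.2u,\ 0.4u-z,\ -0.5u),\qquad f_0(x)=(q_1+z+0.1u,\ q_1+0.5u,\ q_1).$$

If $q_1\ge0$, then $f_0(x)$ is non-negative, and its first entry is positive because $x\ne0$. So $f_0^2(x)=G_0f_0(x)$ has positive entries.

If $q_1=-w<0$, then
$$J(f_0(x))=(0.2w+z+0.1u,\ 0.4w+0.5u,\ -0.5w),$$
$$f_0^2(x)=(0.2w+z+0.1u,\ 0.6w+z+0.6u,\ 0.1w+z+0.6u),$$
and these last three entries are positive.

Now let $a=1$. We have $E(x)=v^2+v+2u\ge-1/4$. We treat the two cases separately.

*Case $q_1\ge0$.* Put $\sigma=u+z$, $a'=1+1.2u$ and $\chi=(0.4u-z)/a'$. Then
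$$v(x)=-\sigma,\qquad v(y)=\chi+2,\qquad|\chi|\le\sigma,$$
$$E(x)=\sigma^2-\sigma+2u,\qquad E(y)=\chi^2+\chi+u/a'.$$
Since $z\le1+1.1u$, we have $-1\le\chi\le1/3$. Hence $E(y)\le4/9+5/6<1.35$. Expanding gives
$$a'^2\big(E(y)-E(x)\big)=u\big(0.4-1.56u-1.6z-3.84u^2-3.36uz-2.4z^2-1.44u\sigma^2\big).$$
Consequently,
$$E(y)-E(x)\le\frac{u\,(0.4-1.56\sigma-1.68\sigma^2)}{(1+1.2u)^2}.\tag{9}$$
The right-hand side is non-positive when $\sigma\ge0.21$, which proves item 2 in this case. It is at most $0.02$, because $\sigma\ge u$ and the quadratic
$$0.02(1+1.2u)^2-u(0.4-1.56u)=0.02-0.352u+1.5888u^2$$
has negative discriminant.

*Case $q_1=-w<0$.* Here $z=1+1.1u+w$. Put $\sigma=2.1u+w$, $a''=1+1.2(u+w)$ and $\chi=(0.5u+0.4w)/a''$. Then
$$v(x)=-1-\sigma,\qquad v(y)=\chi+1,\qquad0\le\chi\le\sigma,$$
$$E(x)=\sigma+\sigma^2+2u,\qquad E(y)=\chi^2+\frac{0.5u+1.4w}{a''}\le\Big(\frac5{12}\Big)^2+\frac76<1.35.$$
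The function
$$\Gamma(s)=\Big(\frac{0.4s}{1+1.2s}\Big)^2+\frac{1.4s}{1+1.2s}$$
is increasing for $s\ge0$. The numbers $\chi$ and $0.4(u+w)/a''$ differ by at most $0.1u$, and their sum is less than one. Hence
$$E(y)\le\Gamma(u+w)+0.1u\le\Gamma(\sigma)+0.1u,$$
and so
$$E(y)-E(x)\le\Gamma(\sigma)-\sigma-\sigma^2.$$
The right-hand side is the increment computed in the first case for $(u,z)=(\sigma,0)$. By (9), it is at most $0.02$, and it is non-positive when $\sigma\ge0.21$. ∎
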